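\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Asymptotically Optimal Memory for One-Pass Hash Modes: the Case of
Logarithmic Parallel Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Earlier works tune the shape of a hash tree to reduce its parallel running time,
and restrict its height to reduce the memory of a sequential execution. We ask how
much memory a given parallel time requires when the mode need not be a tree. We
consider data-independent modes that read a message of $l$ words once and call an
ideal compression function whose output is one word of $n$ bits. Only these calls
count in the running time, and collision resistance is required up to
$2^{n/2-o(n)}$ queries. For $n,l\to\infty$, with $l$ and the number of calls in
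$2^{o(n)}$, we show that the least memory allowing a parallel time of
$\tau\log_2 l$ is $(\kappa/2+o(1))\,n\log_2 l$ bits, where
$(\tau+\kappa)^{\tau+\kappa}=2\tau^\tau\kappa^\kappa$. Tree modes need
asymptotically at least twice as much. The optimal mode stores chaining values of
only $n/2$ bits and protects them with a few checksums. For a $2n$-to-$n$-bit
primitive and the running time of the fastest trees ($\tau=1$), the optimal
constant is $0.1469\ldots$, whereas no tree goes below $1/2$.

\smallskip
\textbf{Keywords:} Hash functions, Merkle trees, Parallel algorithms, Memory,
Multicollisions
\end{abstract}

\section{Introduction}

We are concerned with hash modes that have to serve two kinds of users: one has
many processors and wants a short running time, while the other has a single
processor and little memory. Let the primitive compress $d+1$ words of $n$ bits
into one word. Following the optimization of trees having all their leaves at the
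same depth~\cite{AR17}, Atighehchi~\cite{Ati16} shows that for $d=1$ a tree with
leaves at all its levels hashes $l$ words in time $\lceil\log_2 l\rceil+1$. He also
optimizes trees of restricted height, because they need less memory. Atighehchi and
Bonnecaze~\cite{AB17} give several trade-offs of this kind, up to constant factors.
Their modes of logarithmic time store $O(\log l)$ words.

In all these modes, a pending subtree occupies a whole word. This looks
unavoidable, since a shorter chaining value is exposed to a cheaper birthday
attack. The aim of this paper is to show that half a word is enough, and that the
resulting memory is asymptotically optimal. Our results concern collision
resistance up to $2^{n/2-o(n)}$ queries to an ideal primitive, for
data-independent modes that read a fixed-length message once. As in~\cite{Ati16},
only calls to the primitive take time. We let $n$ and $l$ tend to infinity, with
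$l$ and the number of calls in $2^{o(n)}$. Our contributions are as follows:
\begin{itemize}
\item We build a compression function from a small tree with half-size chaining
values and one half-size checksum. Collisions inside the tree are easy to find, but
the function has birthday security up to a factor polynomial in $n$ when the size
of the tree is fixed (Theorem~\ref{th:G}).
\item We give an attack on every mode of parallel time $T$ that stores fewer than
$k\lambda$ bits. If the message has at least $\lambda\binom{T+k}{T+1}$ bits, it
finds a collision with the queries of $2^\lambda$ hash evaluations
(Theorem~\ref{th:attack}).
\item We deduce the optimal memory, with its leading constant, for every fixed $d$
and every parallel time $\tau\log_2 l$. It is asymptotically at most half of what a
tree needs (Theorem~\ref{th:log}).
\item We do the same for a parallel time $\nu\log_2 l$, where $\nu\to\infty$ and
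$\nu=\min(n,l)^{o(1)}$ (Theorem~\ref{th:superlog}).
\end{itemize}
These results are asymptotic, and we claim no gain for a size such as $n=256$.

Modes that depart from trees have been used to save calls~\cite{ABR21,DKMN21} and,
without regard to memory, to save rounds~\cite{MT07,HIOS15}. We borrow from the
latter works the idea of adding up calls indexed by an expander. Trees that
tolerate collisions as long as multicollisions are rare appear in proof
systems~\cite{BKP18,CY21}; in particular, Chiesa and Yogev~\cite{CY21} shorten the
digests of a Merkle tree. Checksums are an old device, and linear ones do not
protect long iterations~\cite{GK08}. On short messages, however, Fischlin and
Lehmann~\cite{FL07} show that combining two iterated functions amplifies collision
resistance, and our construction exploits a similar effect. Our attack is built on
the multicollisions of Joux~\cite{Jou04}, which Hoch and Shamir~\cite{HS06} extend
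to a large class of iterated functions.

Section~\ref{sec:term} gives the model and two inner functions.
Section~\ref{sec:opt} contains the construction, the attack and the resulting
optima.

\section{Terminology and background information}\label{sec:term}

Throughout, $n$ is even, $a=n/2$, and logarithms are in base $2$. A \emph{word} has
$n$ bits and a \emph{half-word} has $a$ bits. The message has $l$ words. (A block
of~\cite{Ati16} has $d$ words, which only shifts $\log l$ by a constant.) We fix
$d\geq1$. The primitive is an ideal compression function with a two-bit tweak,
which provides independent random functions
\[
F_0,F_1,F_2:\{0,1\}^{(d+1)n}\to\{0,1\}^n .
\]
Inputs that are too short, for these or for any other function, are padded with
zeros. An adversary is limited only by its number of queries.

Let $V_D(t,k)$ be the set of vectors of $\{0,\ldots,D-1\}^t$ whose sum is at most
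$k$, and let $B_D(t,k)$ be its size. We have $B_D(t,k)\leq\binom{t+k}{k}$, with
equality if $D>k$. We set
\[
\Phi(x,y)=(x+y)\log(x+y)-x\log x-y\log y .
\]
This function is continuous, homogeneous of degree one, and strictly increasing in
each variable for $x,y>0$. We recall the standard estimates
\begin{equation}\label{eq:binom}
\frac{2^{\Phi(t,k)}}{t+k+1}\leq\binom{t+k}{k}\leq2^{\Phi(t,k)},
\qquad \Phi(x,y)\leq y\log\bigl(e(1+x/y)\bigr).
\end{equation}
For $\tau>0$, we denote by $\kappa(\tau)$ the unique solution of
$\Phi(\tau,\kappa)=1$.

\subsection{Computation model}

A \emph{mode}, for given $n$ and $l$, is a straight-line program. Each instruction
does one of three things: it reads the next message bit, it applies an arbitrary
fixed function to earlier bits (a \emph{local operation}), or it calls the
primitive on earlier bits. Some bits are designated as the digest. We measure three
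costs.
\begin{itemize}
\item Message bits and constants have \emph{depth} $0$. The result of a local
operation has the greatest depth of its arguments. A call and its output bits have
that depth plus one. The \emph{parallel time} $T$ is the greatest depth,
\emph{i.e.} the running time with unboundedly many processors when only calls take
time.
\item Between two instructions, a bit is \emph{live} if it has been produced and
either is used later or belongs to the digest. The \emph{memory} $S$ is the
greatest number of live bits. The program counter is not charged.
\item The \emph{work} $W$ is the number of calls.
\end{itemize}

In a \emph{tree mode}, the input of each call is made of message bits, constants
and whole outputs of other calls (the chaining values). Every message bit and every
output is used by exactly one call, except for one output which is the digest. The
calls can be scheduled in any valid order. This covers the trees
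of~\cite{AR17,Ati16,AB17} when their inner function is a Merkle--Damg{\aa}rd
iteration of the primitive.

Let $\Adv(q)$ be the best probability of finding two messages with the same digest
in $q$ queries. Asymptotic statements are about families of modes indexed by $n$,
for a given length $l=l(n)$ such that $l\to\infty$ and $\log l=o(n)$. A family is
\emph{secure} if $W=2^{o(n)}$ and $\Adv(2^{(1/2-\varepsilon)n})\to0$ for every
$\varepsilon>0$.

\subsection{Concretizing two inner functions}

We say that an input of an inner function is \emph{known} when all the calls needed
to evaluate it have been queried.

\head{A half-size function without large multicollisions.} The first function
compresses $D$ half-words into one, in one unit of time. When they do not fit into
one call, we follow~\cite{MT07,HIOS15} and use an expander. Guruswami, Umans and
Vadhan~\cite[Theorem~1.3, with $\alpha=1$ and $\varepsilon=1/4$]{GUV09} construct,
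for $2\leq K\leq N$, an explicit bipartite graph with $N$ left vertices, left
degree $\Delta=O((\log N\log K)^2)$ and at most $\Delta^2K^2$ right vertices, in
which every set $X$ of at most $K$ left vertices has a neighbourhood $\Gamma(X)$ of
size at least $\frac34\Delta|X|$.

\begin{lemma}\label{lem:f}
Fix $D\geq2$. For all large $n$, there is a function $f$ from $D$ half-words to one
half-word, made of at most $\Delta=n^{O(1)}$ parallel calls to $F_0$, with the
following property. After $q$ queries to $F_0$, the probability that $a+1$ distinct
known inputs have the same image is at most $4q/2^a$. If $D\leq2d+2$, we can take
$\Delta=1$.
\end{lemma}

\begin{proof}
We may assume that $4q<2^a$. Among $4q$ independent uniform half-words, $a+1$ are
equal with probability at most
$\binom{4q}{a+1}2^{-a^2}\leq4q/(a+1)!\leq4q/2^a$. It is thus enough to show that
the images of the known inputs are distinct terms of such a sequence. If
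$D\leq2d+2$, this holds when $f$ is the first half of $F_0$.

Otherwise, take the above graph with $N=2^{Da}$ and $K=2^a$. For large $n$, a right
vertex fits into two words. Let $f(x)$ be the first half of
$\bigoplus_{v\in\Gamma(x)}F_0(v)$. Let $A$ be the set of queries made so far. We
maintain a set $X$ of left vertices, initially empty, and write
$R=A\cup\Gamma(X)$. After each new query, as long as some $x\notin X$ has at least
$\Delta/2$ neighbours in $R$, we add it to $X$. We then reveal $F_0$ on all of $R$.

A known input has at least $\frac34\Delta$ neighbours in $A$, so it belongs to $X$.
Each addition enlarges $R$ by at most $\Delta/2$. While $|X|\leq K$, we therefore
have $\frac34\Delta|X|\leq q+\frac12\Delta|X|$, and so $|X|\leq4q<K$. Since $X$
grows by one element at a time, $|X|\leq4q$ always holds.

Let $Y$ be the batch added after one query, and let $R_0$ be the set $R$ before
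this query. The batch is determined by the coins of the adversary and the values of
$F_0$ on $R_0$. For a nonempty $Z\subseteq Y$, at least
$2|\Gamma(Z)|-\Delta|Z|\geq\Delta|Z|/2$ right vertices have exactly one neighbour
in $Z$. Each element of $Z$ has fewer than $\Delta/2$ neighbours in $R_0$, so one
of these vertices lies outside $R_0$. Hence the indicator vectors of the sets
$\Gamma(x)\setminus R_0$, $x\in Y$, are linearly independent over $\mathbb{F}_2$.
The values $f(x)$, $x\in Y$, are thus independent and uniform given everything
revealed before. \qed
\end{proof}

\head{A full-size function behaving as a random oracle.} For $b\geq1$ and an input
$z$ of $2^b$ words, let $\rho(z)$ be the root of the perfect binary tree of calls
to $F_1$ on $z$, and let $g(z)=F_2(\rho(z))$. This takes $2^b$ calls and $b+1$
units of time. The following property is standard (see~\cite{DRS09}).

\begin{lemma}\label{lem:g}
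Let $g^*$ be a random function from $2^b$ words to one word. A simulator can answer
$q$ queries to $F_1$ and $F_2$ with the correct distribution, using at most one
query to $g^*$ per query to $F_2$, so that except with probability $3q^2/2^n$ we
have $g(z)=g^*(z)$ for all known $z$.
\end{lemma}

\begin{proof}
The simulator samples $F_1$ lazily. It answers a new query $F_2(r)$ by $g^*(z)$ if
$r=\rho(z)$ for some $z$ whose tree has been entirely queried, and at random
otherwise. Distinct values of $r$ give distinct values of $z$, so the answers are
independent and uniform. With probability at least $1-3q^2/2^n$, no new answer of
$F_1$ equals an earlier answer of $F_1$ or one of the first two words of a query
made so far. Then each word is the root of at most one entirely queried tree.
Moreover, for a known $z$, each call of $g(z)$ was queried before the call that
uses its output. Thus $F_2(\rho(z))$ was answered by $g^*(z)$. \qed
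\end{proof}

\section{Optimal modes having half-size chaining values}\label{sec:opt}

We first give a construction and a lower bound for arbitrary parameters. We then
show that they meet when the parallel time is logarithmic or somewhat larger.

\subsection{Case of arbitrary parameters}

\head{An algorithm for compressing $B$ words.} Let $t,k\geq1$ and $D\geq2$, and let
$B=B_D(t,k)$. The \emph{skeleton} is the tree whose nodes are the prefixes of the
vectors of $V_D(t,k)$, the children of a prefix being its extensions by one
coordinate, in increasing order. It has $B$ leaves and $w\leq(t+1)B$ nodes. We
assume that $w<2^a$ and that $n$ is large enough for Lemma~\ref{lem:f}. Half-words
are identified with elements of the field $\mathbb{F}_{2^a}$.

The function $G$ takes $B$ words. It starts with an empty stack of half-words and a
checksum $c=0$, and visits the nodes in post-order. Step $i$, for $i=1,\ldots,w$,
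is as follows:
\begin{itemize}
\item Form the \emph{record} $z_i$, made of the index $i$ (one half-word), the
whole stack and, if the node is a leaf, the next input word $x$.
\item Split $g(z_i)$ into half-words $(\alpha,\beta)$, and replace $c$ by
$\alpha c+\beta$.
\item If the node is a leaf, push $f(x)$. If it has $r$ children, replace the top
$r$ entries of the stack by their image under $f$.
\end{itemize}
At the end, the stack holds one half-word $y$, and $G$ returns the word $y\|c$.

For example, $V_2(2,1)=\{00,01,10\}$, and the half-words pushed are $y_1=f(x_1)$,
$y_2=f(x_2)$, $y_3=f(y_1,y_2)$, $y_4=f(x_3)$, $y_5=f(y_4)$ and $y=f(y_3,y_5)$. The
fourth record is $(4,y_3,x_3)$. It contains $y_3$ although the fourth evaluation of
$f$ does not use it.

When the leaf $(v_1,\ldots,v_t)$ is reached, the stack has $v_1+\cdots+v_t\leq k$
entries, and it never has more than $k+1$. A record thus has at most $k+3$
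half-words, and we use $g$ with $b=\lceil\log(k+3)\rceil-1$.

\begin{theorem}\label{th:G}
Let an adversary make $q$ queries, including those needed to evaluate $G$ on its
two outputs. It finds a collision for $G$ with probability at most
$(wa^{2w}+4\Delta+4)\,q/2^{a}$.
\end{theorem}

\begin{proof}
We may assume that $q\leq2^a$. By Lemma~\ref{lem:g}, at a cost of $3q/2^a$, we can
treat $g$ as a random function independent of $F_0$. We assume that no query is
repeated, and we ignore the queries to $g$ that do not have the format of a record.
Just before a record is queried, we make the adversary evaluate $f$ as the
corresponding step would. There are then at most $q$ queries to $g$ and $\Delta q$
queries to $F_0$.

We build a layered graph whose vertices are the pairs $(i,s)$, where $s$ is a stack
of the height reached after step $i$. A queried record with index $i$ and stack $s$
is an edge from $(i-1,s)$ to $(i,s')$, where $s'$ is the stack that this step
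produces. Note that $s'$ is determined before $g$ answers. The answer labels the
edge with the map $c\mapsto\alpha c+\beta$. The \emph{map} of a path is the
composition of its labels, and its \emph{value} is the image of $0$ under this map.
Two distinct paths with the same endpoints are \emph{twins}. They may start in any
layer. We consider three bad events:
\begin{itemize}
\item[$E_1$:] $a+1$ known inputs of $f$ have the same image;
\item[$E_2$:] some edge has $\alpha=0$;
\item[$E_3$:] two twins have the same value.
\end{itemize}
A collision for $G$ gives twins from layer $0$ to layer $w$ with the same value, so
it implies $E_3$. We have $\Pr[E_1]\leq4\Delta q/2^a$ by Lemma~\ref{lem:f}, and
$\Pr[E_2]\leq q/2^a$.

We first count the twins. An edge entering $(i,s')$ is determined by its input to
$f$, because the rest of the stack is a part of $s'$. This input is a known
preimage of the top of $s'$. As long as $E_1$ has not occurred, all in-degrees are
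therefore at most $a$. A pair of twins is specified by its length, the last edge of
one path, and fewer than $2w$ backward choices. There are thus at most $qwa^{2w}$
pairs.

Consider now a query $z$ to $g$ made before any bad event, and twins $P,P'$ at
least one of which uses the new edge $z$. We claim that their values are equal with
probability at most $2^{-a}$ over the answer $(\alpha,\beta)$.

If only $P$ uses $z$, the value of $P'$ is fixed. That of $P$ has the form
$\varphi(\alpha c+\beta)$, where $c$ is fixed and $\varphi$ is a fixed map, which
is a bijection since $E_2$ has not occurred. This value is uniform.

If both use $z$, write $P=P_1zP_2$ and $P'=P_1'zP_2'$, where the subpaths may be
empty. Let $c,c'$ be the values of $P_1,P_1'$, and let $\varphi,\varphi'$ be the
maps of $P_2,P_2'$. The values of $P$ and $P'$ are equal when
\[
\varphi(\alpha c+\beta)=\varphi'(\alpha c'+\beta).
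\]
If $P_1\neq P_1'$, these are older twins, so $c\neq c'$. Then $\alpha c+\beta$ and
$\alpha c'+\beta$ are independent and uniform, and the equality has probability
$2^{-a}$. If $P_1=P_1'$, then $c=c'$ and $P_2,P_2'$ are older twins, so
$\varphi(0)\neq\varphi'(0)$. These two affine maps agree on at most one point,
which $\alpha c+\beta$ hits with probability $2^{-a}$. This proves the claim.

Each pair of twins is completed by exactly one query. Summing over the queries,
$E_3$ occurs with no earlier bad event with probability at most $qwa^{2w}/2^a$.
Adding the four terms gives the result. \qed
\end{proof}

\head{Remark.} Since each record contains the whole stack, the number of twins is
linear in $q$. This is why a checksum of half a word is enough. The loss $a^{2w}$,
which reflects Joux's multicollisions, forces us to keep the skeleton small. Long
messages are therefore hashed by a tree of copies of $G$.

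\begin{theorem}\label{th:mode}
With the above parameters, let $l\geq2$ and $h=\lceil\log l/\log B\rceil$. There is
a mode for messages of $l$ words such that
\begin{gather*}
T\leq h\bigl(t+\lceil\log(k+3)\rceil\bigr),\qquad
S\leq h(k+1)\frac n2+O((k+d)n),\\
W\leq2lw(\Delta+k+3),\qquad
\Adv(q)\leq(wa^{2w}+4\Delta+4)\,\frac{q+2W}{2^{n/2}} .
\end{gather*}
\end{theorem}

\begin{proof}
Pad the message with zeros to $B^h$ words, and hash it by the perfect $B$-ary tree
of copies of $G$, evaluated depth first. There are at most $2B^{h-1}\leq2l$ copies,
each making at most $w(\Delta+k+3)$ calls. Two messages with the same digest yield
a collision for $G$ once they are evaluated, so Theorem~\ref{th:G} gives the bound
on $\Adv$.

The checksum of a copy is never an input to a call of this copy. Relative to the
inputs of the copy, $y$ has depth at most $t+1$, and all the records have depth at
most $t$. The outputs of $g$, and hence the checksum, have depth at most $t+b+1$.
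This gives the bound on $T$.

At any instant, at most one copy per level is in progress. A copy that waits for an
input word holds at most $k$ stack entries and its checksum. The one that is
running needs $O((k+d)n)$ bits, the calls of $f$ being added up one at a time. \qed
\end{proof}

\head{Could another mode store less?} The memory above is about one half-word for
each unit of $k$, and the length is governed by a binomial coefficient. The
following attack shows that both features are forced. It makes no assumption on the
primitive.

\begin{theorem}\label{th:attack}
Let $k,\lambda\geq1$ be integers, and consider a mode of parallel time $T$, work
$W$ and memory $S<k\lambda$. If the message has at least
$\lambda\binom{T+k}{T+1}$ bits, a collision can be found with certainty in at most
$2^\lambda W$ queries.
\end{theorem}

\begin{proof}
Let $Q=2^\lambda$, and divide the message into \emph{symbols} of $\lambda$ bits,
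possibly followed by a shorter remainder. \emph{Cut} $p$ is the instant just before
bit $p\lambda+1$ is read, or the end of the program if there is no such bit. For
$t\geq-1$, let $\Sigma_t(p)$ be the list of the bits of depth at most $t$ that are
live at cut $p$, and let $s_t(p)$ be their number. This number does not depend on
the message, and $s_{-1}(p)=0$. Depth never decreases along a computation, and it
increases at each call. For a fixed primitive and $p<p'$, we thus have:
\begin{itemize}
\item[(a)] the value of $\Sigma_t(p')$ is determined by that of $\Sigma_t(p)$ and
the symbols read between the two cuts;
\item[(b)] the input of a call of depth at most $t$ made between the two cuts is
determined by the value of $\Sigma_{t-1}(p)$ and the same symbols.
\end{itemize}
A prefix of $p$ symbols is \emph{$t$-evaluated} if all the calls of depth at most
$t$ that it causes before cut $p$ have been queried. Let
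$N(t,j)=\binom{t+j}{t+1}$. Then $N(-1,j)=1$, and $N(t,j)=\sum_{i=1}^jN(t-1,i)$ for
$t\geq0$.

We define a procedure $\Search(t,j,u)$, where $j\geq1$ and $u$ is a $t$-evaluated
prefix of $p$ symbols, after which at least $N(t,j)$ symbols remain. It returns a
cut $p'$ with $p<p'\leq p+N(t,j)$ and a set $X$ of strings of $p'-p$ symbols. The
prefixes $ux$, $x\in X$, are $t$-evaluated, they all give the same value to
$\Sigma_t(p')$, and
\begin{equation}\label{eq:size}
\min\bigl(Q,\;Q^j2^{-s_t(p')}\bigr)\leq|X|\leq Q .
\end{equation}

For $t=-1$, we return $p+1$ and the set of all symbols. For $t\geq0$, we set
$p_0=p$ and compute, for $i=1,2,\ldots$,
\[
(p_i,X_i)=\Search(t-1,\;j-i+1,\;u\bar x_1\cdots\bar x_{i-1}),
\]
where $\bar x_i$ is an arbitrary element of $X_i$. We stop at the first index $m$
such that $|X_m|<Q$ or $m=j$, and we set $p'=p_m$ and
$Y=X_1\times\cdots\times X_m$. The recurrence for $N$ shows that enough symbols
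remain for these invocations and that $p'\leq p+N(t,j)$. If $|X_m|=Q$, then
$|Y|=Q^j$. Otherwise, (\ref{eq:size}) gives
$|X_m|\geq Q^{j-m+1}2^{-s_{t-1}(p')}$, while the other factors have size $Q$. In
both cases,
\begin{equation}\label{eq:Y}
|Y|\geq Q^j2^{-s_{t-1}(p')} .
\end{equation}

By (a) and induction on $i$, the value of $\Sigma_{t-1}(p_i)$ is the same for all
the prefixes in $uX_1\cdots X_i$. By (b), for $(x_1,\ldots,x_m)\in Y$, the input of
a call of depth at most $t$ between $p_{i-1}$ and $p_i$ then depends on $x_i$ only.
If its depth is less than $t$, it has already been queried, because
$u\bar x_1\cdots\bar x_{i-1}x_i$ is $(t-1)$-evaluated. If its depth is $t$, we
query it for each of the at most $Q$ values of $x_i$. All the prefixes in $uY$ are
now $t$-evaluated, so we can compute $\Sigma_t(p')$ for each of them. These values
can differ only in the $s_t(p')-s_{t-1}(p')$ bits of depth exactly $t$.
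By~(\ref{eq:Y}), the most frequent value is taken at least $Q^j2^{-s_t(p')}$ times.
We return the strings that give this value, keeping only $Q$ of them if there are
more. This establishes~(\ref{eq:size}).

The attack makes the calls that precede cut $0$, then runs $\Search(T,k,u)$ with
the empty prefix. All the live bits at the returned cut belong to $\Sigma_T(p')$,
and $s_T(p')\leq S<k\lambda$, so that $|X|\geq2$. Two strings of $X$, followed by
the same suffix, have the same digest. Finally, the invocations having the same
parameter $t$ cover disjoint parts of the program, and only they query calls of
depth $t$ after cut $0$. Each call of the program is thus queried on at most $Q$
inputs. \qed
\end{proof}

Let us apply this theorem to a secure family, with
$\lambda=\lfloor(1/2-\varepsilon)n\rfloor$ for a fixed $\varepsilon\in(0,1/2)$,
$K=\lfloor S/\lambda\rfloor$ and $k=K+1$. For large $n$, we have
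$2^\lambda W\leq2^{(1/2-\varepsilon/2)n}$, so the message must be too short for the
attack. Since it has $ln\geq l\lambda$ bits, we obtain
\begin{equation}\label{eq:lower}
\log l<\log\binom{T+1+K}{K}\leq\Phi(T+1,\,S/\lambda).
\end{equation}

\head{How much does a tree store?} Trees obey a similar bound with $n$ in place of
$\lambda$. The argument is the classical one for register allocation~\cite{SU70}.

\begin{proposition}\label{prop:tree}
A tree mode satisfies $l\leq(d+1)\,T\,B_{d+1}(T,\lfloor S/n\rfloor)$. In
particular,
\begin{equation}\label{eq:tree}
\log l\leq\Phi(T,\,S/n)+\log((d+1)T).
\end{equation}
\end{proposition}

\begin{proof}
Consider the tree formed by the calls. We show by induction on $t$ that, if it has
at most $t$ levels and at most $k$ outputs are ever live, then it has at most
$B_{d+1}(t,k)$ leaves. This is clear for a single call. Otherwise, for each of the
at most $d+1$ subtrees of the root, choose an instant at which it has the most live
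outputs, and sort the subtrees by these instants. At the $j$-th instant, each of
the first $j-1$ subtrees has a live output. The $j$-th subtree therefore never has
more than $k-j+1$. The number of leaves is at most
$\sum_{i=0}^{d}B_{d+1}(t-1,k-i)=B_{d+1}(t,k)$. To conclude, there are at most $T$
calls per leaf, and each call takes at most $d+1$ words of the message. \qed
\end{proof}

\subsection{Case $T=\Theta(\log l)$}

\begin{theorem}\label{th:log}
Fix $d\geq1$ and $\tau>0$, and let $l\to\infty$ with $\log l=o(n)$.
\begin{enumerate}
\item Every secure family with $T\leq(\tau+o(1))\log l$ has
$S\geq(\kappa(\tau)/2-o(1))\,n\log l$.
\item For every $\sigma>\kappa(\tau)/2$, there is a secure family with
$T\leq\tau\log l$ and $S\leq\sigma n\log l$ for all large $n$. It has
$W\leq n^{O(1)}l$ and $\Adv(q)\leq n^{O(1)}(q+l)/2^{n/2}$, where the exponents
depend on $\tau$ and $\sigma$.
\item Every family of tree modes with $T\leq(\tau+o(1))\log l$ has
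$S\geq(\kappa(\tau)-o(1))\,n\log l$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $S\leq\sigma n\log l$ for infinitely many $n$. For a secure family, we
divide (\ref{eq:lower}) by $\log l$, let $n\to\infty$ and then $\varepsilon\to0$.
By homogeneity, we get $\Phi(\tau,2\sigma)\geq1$, that is
$2\sigma\geq\kappa(\tau)$. For tree modes, (\ref{eq:tree}) gives
$\Phi(\tau,\sigma)\geq1$ in the same way. This proves the first and third
statements.

For the second, we have $\Phi(\tau,2\sigma)>1$. Choose $0<\tau'<\tau$ and
$0<\kappa'<2\sigma$ such that $\Phi(\tau',\kappa')>1$. Let
$t=\lfloor\tau'm\rfloor$, $k=\lfloor\kappa'm\rfloor$ and $D=k+1$, so that
$B=\binom{t+k}{k}$. By~(\ref{eq:binom}), we can fix $m$ large enough to have
$t,k\geq1$ and
\[
\log B\geq m,\qquad t+\lceil\log(k+3)\rceil<\tau m,\qquad k+1<2\sigma m .
\]
In Theorem~\ref{th:mode}, we now have $h\leq(\log l)/m+1$, the parameters $t$, $k$
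and $w$ are constants, and $\Delta=n^{O(1)}$. Since $l\to\infty$, the four bounds
follow. Those on $W$ and $\Adv$ imply that the family is secure. \qed
\end{proof}

By letting $\sigma$ decrease slowly enough with $n$, we obtain a secure family of
memory $(\kappa(\tau)/2+o(1))\,n\log l$, which is therefore the optimum.

\head{Memory improvements for $d=1$.} Take $\tau=1$, which corresponds to the
running time $\lceil\log l\rceil+1$ of~\cite{Ati16}. Since
$B_2(T,K)=\sum_{j\leq K}\binom Tj$, Proposition~\ref{prop:tree} shows that every
tree of time $(1+o(1))\log l$ stores at least $(1/2-o(1))\log l$ words. Over all
secure modes, the optimal constant is $\kappa(1)/2=0.1469\ldots$, which is about
$3.4$ times smaller.

\head{What if we do without the expander?} In this example, we lose less than one
percent. Take $D=4$, so that $f$ is a single truncated call. Let $t$ be a multiple
of $1000$ and $k=0.296\,t$. The set $V_4(t,k)$ contains all the vectors in which
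$0,1,2,3$ have the frequencies $0.767$, $0.180$, $0.043$, $0.010$. The entropy of
this distribution exceeds $1.0004$, so $\log B\geq1.0004\,t$ for large $t$. For a
large fixed $t$, Theorem~\ref{th:mode} then gives a secure family with
$T\leq\log l$, $S\leq0.148\,n\log l$ and $W=O(l)$ for all large $n$.

\subsection{Case $T/\log l\to\infty$}

Here the optimum is reached with a binary skeleton and without the expander.

\begin{theorem}\label{th:superlog}
Fix $d\geq1$, and let $l\to\infty$ with $\log l=o(n)$. Let $\nu\to\infty$ with
$\log\nu=o(\log n)$ and $\log\nu=o(\log l)$, and let $L=\log l/\log\nu$. Among the
families with $T\leq\nu\log l$, every secure family has $S\geq(1/2-o(1))\,nL$, and
every family of tree modes has $S\geq(1-o(1))\,nL$. For every $\delta>0$, there is
a secure family with $T\leq\nu\log l$ and $S\leq(1/2+\delta)\,nL$ for all large
$n$.
\end{theorem}

\begin{proof}
For a constant $\gamma\in(0,1)$, the last inequality of~(\ref{eq:binom}) gives
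\[
\Phi(\nu\log l+1,\,\gamma L)\leq\gamma L\log\bigl(O(\nu\log\nu)\bigr)
=(\gamma+o(1))\log l .
\]
For large $n$, (\ref{eq:lower}) thus forces $S/\lambda>\gamma L$. Likewise,
(\ref{eq:tree}) forces $S/n>\gamma L$, because $\log T=o(\log l)$. The lower bounds
follow by letting $\gamma\to1$ and $\varepsilon\to0$.

For the construction, we apply Theorem~\ref{th:mode} with $D=2$,
$t=\lfloor\nu\rfloor$ and a fixed integer $k>1/(2\delta)$. Then $\Delta=1$ and
$B=\sum_{j\leq k}\binom tj=\Theta(\nu^k)$. Since $L\to\infty$, we have
$h=(1+o(1))L/k$. The parallel time is $O(\nu L)=o(\nu\log l)$, and the memory is at
most $(\frac12+\frac1{2k}+o(1))\,nL$. Finally, $w=O(\nu^{k+1})=n^{o(1)}$, so both
$W$ and $wa^{2w}$ are in $2^{o(n)}$, and the family is secure. \qed
\end{proof}

\end{document}
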